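# Gradient descent in matrix factorization: Large initialization can change the learning order

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) for symmetric matrix factorization is expected to learn eigenvectors in decreasing order of their eigenvalues. Chen, Chen, Elmasri and Sun (2024) analyzed this behavior for step size $\eta$ and Gaussian initialization of scale $\varpi$, with $\eta\varpi^2$ up to $1/3$. We determine how far this constant can be raised, for targets of fixed rank $r\ge2$ with distinct nonzero eigenvalues, as the dimension grows. The order is guaranteed up to the constant $1$ and for no larger constant, however small the step size, although divergence begins only at $2$. With large but stable step sizes, Gaussian initialization reverses the order for an open set of targets and produces any prescribed order for suitably designed targets. At $\eta\varpi^2=2$, every order occurs for every such target and every stable step size, once the initial point is multiplied by a suitable $r\times r$ matrix that tends to the identity.

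## 1 Introduction

Factorized gradient descent is a standard method for low-rank optimization. Its simplest instance approximates a positive semi-definite matrix $\Sigma\in\mathbb R^{d\times d}$ by $XX^\top$, with $X\in\mathbb R^{d\times r}$, through the iteration

$$X_{t+1}=X_t+\eta(\Sigma-X_tX_t^\top)X_t. \tag{1}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, with unit eigenvectors $v_1,v_2,\dots$. The usual random initialization is

$$X_0=\varpi N_0,\qquad N_0\in\mathbb R^{d\times r}\text{ with independent }\mathcal N(0,1/d)\text{ entries}. \tag{2}$$

For small $\varpi$, GD first fits $\lambda_1v_1v_1^\top$, then adds $\lambda_2v_2v_2^\top$, and so on (Li et al., 2021; Jin et al., 2023). We call this the *natural order*. It is the reason why early stopping returns a good approximation of lower rank.

Chen et al. (2024) extended the trajectory analysis to large initialization. They assume $\eta\le\Delta^2/(100\lambda_1^3)$, where $\Delta$ is the smallest gap among the top $r+1$ eigenvalues, and

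$$\eta\,\sigma_1^2(X_0)\le 1/3. \tag{3}$$

They show that the leading signals converge regardless of the later ones, and conclude that larger eigenvalues are learned first. They also give a divergent example with $\eta\sigma_1^2(X_0)\ge3$, so that only the constant in (3) can be improved.

This leaves open whether divergence is the only obstruction to improving (3). We show that it is not. The learning order can fail while GD still converges in logarithmic time.

### 1.1 Our contribution

Write $\theta=\eta\varpi^2$. Under (2), $\eta\sigma_1^2(X_0)=(1+o(1))\theta$ with high probability.

**Theorem 1 (Informal).** *Let $\Sigma$ have fixed rank $r\ge2$ and distinct nonzero eigenvalues, and let $\eta\lambda_1<1$. The following statements hold with probability tending to one as $d\to\infty$.*

1. *For constant $\theta\le1$, GD learns in the natural order. For constant $\theta>2$, it diverges.*
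2. *If $\lambda_1\le2\lambda_r$, $\eta\lambda_1\le3/4$ and $\theta=1+\eta\lambda_1$, then the top eigenvector is learned last.*
3. *If $\eta\lambda_r>a_*\approx0.682$ and $\theta=2-d^{-\beta}$ with $\beta<1/2$ close enough to $1/2$, then the order is exactly reversed.*
4. *There are a constant step size and a constant scale for which each of the $r!$ orders is produced by a suitable sequence of targets.*
5. *For every target, step size and order, there is a matrix $B=I+o(1)$, depending on $N_0$, such that GD from $\sqrt{2/\eta}\,N_0B$ learns in that order.*

Property 2 allows arbitrarily small steps, including those required by Chen et al. (2024). Their ordering conclusion therefore cannot be extended to any constant above $1$ in (3). Property 1 shows that $1$ is attained for rank-$r$ targets. Properties 3 and 4 use the unmodified initialization (2) and large steps. Property 5 again allows small steps. The matrix $B$ preserves the random column space and changes each row by a vanishing fraction of its length.

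For an example, take $\Sigma=\operatorname{diag}(1,0.8,0,\dots,0)$ and $\eta=0.1$. With $\varpi^2=10$, the vectors $v_1$ and $v_2$ are learned after about $5.25\log d$ and $6.50\log d$ steps. With $\varpi^2=11$, the second time is unchanged to leading order, and the first becomes $10.49\log d$.

The mechanism is visible in the identity

$$v_i^\top X_{t+1}=v_i^\top X_t\big((1+\eta\lambda_i)I-\eta X_t^\top X_t\big). \tag{4}$$

When $\eta X_t^\top X_t\approx(1+\eta\lambda_i)I$, one step almost erases the $i$-th signal. We call this a *resonance*. When $\eta X_t^\top X_t\approx2I$, each step multiplies the $i$-th signal by about $-(1-\eta\lambda_i)$, which damps the largest eigenvalues most. Our main theorem converts these two effects into a formula for the learning times.

### 1.2 Related work

Learning in decreasing order of eigenvalue has been studied under small initialization by Saxe et al. (2014), Li et al. (2021), Jiang et al. (2023) and Jin et al. (2023). For large initialization, our starting point is Chen et al. (2024), who build on the signal-to-noise ratio (SNR) argument of Chen et al. (2019). We adopt their idea of treating the signal rows one at a time. Their induction follows the eigenvalues, whereas ours must allow an arbitrary order.

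Liang and Montúfar (2025) show that, near the boundary of the convergence region of asymmetric factorization, tiny changes in the initial point can change the minimizer that GD selects. This is the closest precedent for Property 5. In our setting the limit of $X_tX_t^\top$ is always $\Sigma$, and the intermediate low-rank approximations are what change.

Other mechanisms can also favor small eigenvalues. On a quadratic objective, a large step can make the top direction the slowest to converge (Beugnot et al., 2022). Kang et al. (2026) obtain smallest-first learning by orthogonalizing the gradients. We use plain GD, whose growth rate near the origin always favors the top eigenvalue.

The erasure in (4) is the exact-shift principle of eigenvalue computation (see Sorensen, 1992). Here the shifts are generated by the Gram matrix of the iterate.

### 1.3 Paper overview

Section 2 treats rank one and gives a deterministic result for general rank. Section 3 states the main theorems, Section 4 outlines their proofs, and Section 5 discusses limitations. Complete proofs are in the Appendix.

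## 2 A warm-up

Throughout, $Y_t=\sqrt\eta X_t$ and $a_i=\eta\lambda_i$. By rotation invariance we take $\Sigma$ diagonal.

### 2.1 Rank-one matrix approximation

For $r=1$, equation (4) gives

$$\frac{y_{i,t+1}}{y_{j,t+1}}=\frac{1+a_i-\|y_t\|^2}{1+a_j-\|y_t\|^2}\cdot\frac{y_{i,t}}{y_{j,t}}.$$

While $\|y_t\|^2\le1$, each such ratio moves in favor of the larger eigenvalue. This is the SNR argument. When $\|y_t\|^2>1+a_1$, each ratio moves the other way. A suitable scale keeps GD in the second regime for as long as we wish, and GD then passes through the entire spectrum backwards.

**Theorem 2.** *Let $r=1$, fix $d\ge2$, and suppose $\lambda_1>\dots>\lambda_d>0$ and $\eta\lambda_1\le1/2$. Let $N$ be a unit vector orthogonal to no $v_i$. For every $\varepsilon>0$ there is a scale with $2\le\eta\varpi^2\le2+\eta\lambda_1$ such that GD from $\varpi N$ converges to a global minimum and satisfies*

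$$\|x_{t_i}x_{t_i}^\top-\lambda_iv_iv_i^\top\|_{\rm F}\le\varepsilon,\qquad i=1,\dots,d,$$

*at some times $t_d<t_{d-1}<\dots<t_1$.*

### 2.2 The general rank case: Learning in an arbitrary order

For general rank we work in the following setting.

**Assumption 3.** *The rank $r\ge2$ and the step size $\eta$ are fixed, and $d\to\infty$. The target has rank $r$, and $a_i\to\alpha_i$ with $1>\alpha_1>\dots>\alpha_r>0$.*

The bound $\eta\lambda_1<1$ is the usual stability condition at the global minima. We call the target *fixed* if $\lambda_1,\dots,\lambda_r$ do not depend on $d$.

**Definition 4.** Let $\tau_1,\dots,\tau_r$ be distinct positive numbers. GD has *schedule* $\tau$ if there is a constant $q<1$ such that, for every $\varepsilon>0$, the following hold for all $i$ with probability tending to one:

- **(L1)** $\|v_i^\top X_t\|\le\varepsilon$ for all $t\le(\tau_i-\varepsilon)\log d$.
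- **(L2)** $\|X_tX_t^\top v_i-\lambda_iv_i\|\le\varepsilon$ for all $t\ge(\tau_i+\varepsilon)\log d$.
- **(L3)** $\|X_tX_t^\top-\Sigma\|_{\rm F}\le\varepsilon q^{t-T}$ for all $t\ge T=\lceil(\max_j\tau_j+\varepsilon)\log d\rceil$.

The *learning order* lists the indices by increasing $\tau_i$.

Let $U_t$ consist of the first $r$ rows $u_{1,t},\dots,u_{r,t}$ of $Y_t$, and let $J_t$ consist of the others. Put $A=\operatorname{diag}(a_1,\dots,a_r)$, $H_t=J_t^\top J_t$ and $G_t=Y_t^\top Y_t$. Then (1) becomes

$$U_{t+1}=U_t(I-G_t)+AU_t,\qquad H_{t+1}=(I-G_t)H_t(I-G_t),\qquad G_t=U_t^\top U_t+H_t. \tag{5}$$

If a small eigenvalue is learned first, a larger one keeps growing inside the column that has been occupied. We must show that it does not take that column over. The next result does so. Its rows may be listed in any order, so the $a_i$ need not decrease.

**Proposition 5.** *Under Assumption 3, let $0<\tau_1<\dots<\tau_r$ after any relabeling of the rows. Suppose a deterministic sequence of initial points satisfies, for some $c>0$:*

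1. *Both $\|u_{i,0}\|$ and $|(U_0)_{ii}|$ equal $(1+a_i)^{-\tau_i\log d}d^{o(1)}$.*
2. *$|(U_0)_{ij}|\le d^{-c}|(U_0)_{ii}|$ for $j>i$.*
3. *$\|H_0\|=o(1)$, and $|(H_0)_{ij}|\le d^{-c}$ for $i\ne j$.*

*Then GD has schedule $\tau$.*

## 3 Random initialization

### 3.1 Learning times

Under (2), the Gram matrix $G_t$ is initially close to $s_tI$, where

$$s_0=\theta,\qquad s_{t+1}=f(s_t),\qquad f(s)=s(1-s)^2.$$

This orbit decreases to zero when $\theta<2$. The fixed point $2$ is repelling, with $f'(2)=5$. The distance to the $i$-th resonance is $\delta_i=\inf_{t\ge0}|1+a_i-s_t|$.

**Assumption 6.** *The scale may depend on $d$. It satisfies $\theta<2$ and $\liminf\theta>0$, and the following limits exist:*

$$\beta=\lim\frac{\log(1/(2-\theta))}{\log d}<\frac12,\qquad \gamma_i=\lim\min\Big\{\frac12-\beta,\ \frac{\log(1/\delta_i)}{\log d}\Big\}.$$

Here $\log(1/0)=\infty$. The limits always exist along a subsequence. The restriction $\beta<1/2$ keeps $2-\theta$ above the random fluctuation of $G_0$.

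**Theorem 7.** *Under Assumptions 3 and 6, define*

$$\tau_i=\frac{\beta}{\log5}+\frac{\frac12+\gamma_i+\beta\log_5\frac1{1-\alpha_i}}{\log(1+\alpha_i)}. \tag{6}$$

*If these numbers are distinct, then GD from (2) has schedule $\tau$.*

The first term in (6) is the time spent near $G_t=2I$. The numerator adds three deficits of the $i$-th signal: its initial size $d^{-1/2}$, its loss at a resonance, and its loss near $2I$. The denominator is its subsequent growth rate.

### 3.2 The largest constant that preserves the order

For a fixed target, let $\mathcal Z$ be the set of $\theta\in(0,2)$ whose orbit contains some $1+a_i$. This set is countable. Its smallest element is $1+a_r$, and its only accumulation point is $2$.

**Theorem 8.** *Under Assumption 3, let the target and $\theta$ be fixed, and initialize by (2).*

1. *If $\theta\in(0,2)\setminus\mathcal Z$, and in particular if $0<\theta\le1$, then GD has schedule $\tau_i=1/(2\log(1+a_i))$, so the order is natural. This holds simultaneously for all initial points $\varpi N_0B$ with $\|B-I\|\le d^{-1/2}\log d$.*
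2. *If $\lambda_1\le2\lambda_r$, $a_1\le3/4$ and $\theta=1+a_1$, then $\tau_1$ doubles and the other $\tau_i$ are unchanged. The learning order is $2,3,\dots,r,1$.*
3. *If $\theta>2$, then $\|X_t\|\to\infty$ with probability tending to one.*

For the targets in part 2 and any $C>1$, we have $1+\eta\lambda_1<C$ for all small $\eta$. Hence a condition $\eta\varpi^2\le C$ guarantees the natural order for all fixed targets in Assumption 3 if and only if $C\le1$. Imposing a smaller step size does not change this threshold.

### 3.3 Reversed and arbitrary orders

Define

$$\psi(a)=\frac{1+a}{1-a}\log(1+a)+\log(1-a).$$

This function increases from $0$ to $\infty$ on $[0,1)$. Let $a_*\approx0.682$ solve $\psi(a_*)=\log5$.

**Theorem 9.** *Consider GD from (2) under Assumption 3.*

1. *If $\alpha_1\le a_*$, every schedule given by Theorem 7 has the natural order, except that at most one eigenvector is postponed.*
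2. *If $\alpha_r>a_*$, there is $\beta_0<1/2$ such that, for every $\beta\in(\beta_0,1/2)$, the scale $\theta=2-d^{-\beta}$ gives the order $r,r-1,\dots,1$.*
3. *For every $r$ there are constants $\theta\in(1,2)$ and $\alpha_1,\dots,\alpha_r$ with the following property. Every $\tau\in[1,7/5]^r$ with distinct entries is the schedule of GD for some sequence of targets with $a_i\to\alpha_i$.*

Part 2 requires no tuning of the spectrum. In part 3, all $r!$ orders share the same scale, step size and limiting spectrum.

Part 1 limits the disorder that a Gaussian initialization can cause at small steps. The limit comes from the fluctuation of $G_0$, which ends the stay near $2I$ too early. It disappears if the Gram matrix may be adjusted on the scale of that fluctuation.

**Theorem 10.** *Under Assumption 3, fix any target and any ordering of its $r$ eigenvectors. There are a schedule $\tau$ with that order and a constant $q<1$ such that the following holds for every $\varepsilon>0$. With probability tending to one over $N_0$, there is a symmetric matrix $B$ with*

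$$\|B-I\|\le d^{-1/2}\log d$$

*for which GD from $X_0=\sqrt{2/\eta}\,N_0B$ satisfies (L1)–(L3).*

By Theorem 8, perturbations of this size never change the order when $\theta\le1$.

## 4 Proof sketch

### 4.1 The shrinking phase

The orbit $s_t$ stays near $2$ for $n\approx\beta\log_5d$ steps. During this time the $i$-th signal is multiplied by about $(1-a_i)^n$ in modulus, and the fluctuation of $G_t$ grows from $d^{-1/2}$ to $d^{\beta-1/2}$.

The orbit then passes close to $1+a_i$ at most once. At that step the signal is multiplied by a matrix of size $\delta_i+d^{\beta-1/2}$. To first order, this matrix is independent of the signal rows. The normalized rows therefore remain linearly independent.

### 4.2 The growth phase

We sort the rows by their predicted learning times and rotate the columns to make $U$ triangular. Induction over the learning events shows that $G_t$ stays diagonal up to a polynomially small error.

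On each plateau, the linearized off-diagonal dynamics has spectral radius at most one, whichever eigenvalues have been learned. The transitions between plateaus take $o(\log d)$ steps. Errors thus grow by only $d^{o(1)}$, which proves Proposition 5.

### 4.3 Releasing the columns separately

For Theorem 10, we assign one column to each eigenvector and hold its squared norm near $2$ for a chosen time. A longer stay postpones that eigenvector. The unwanted unstable components are set to zero by conditions at later times. Brouwer's theorem then gives a trajectory that meets these conditions and starts in the column space of $N_0$.

## 5 Concluding remarks

For rank-$r$ targets with distinct nonzero eigenvalues in high dimension, large initialization has two thresholds. The learning order is guaranteed up to $\eta\varpi^2=1$, and divergence begins at $2$. Our results have the following limitations.

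- Apart from Theorem 2, the target has rank exactly $r$. The counterexamples lie within the class of targets of Chen et al. (2024), but we do not prove that the constant $1$ suffices for their targets of higher rank.
- Theorem 7 excludes ties between learning times and the window $|\theta-2|\le d^{-1/2+o(1)}$.
- The scales that change the order form a thin set as $d\to\infty$. They limit what a theorem can guarantee, while a generic constant scale below $2$ still gives the natural order.

# Appendix

## A Preliminary

### A.1 Conventions and randomness

Write $\ell=\log d$. A superscript $+$ denotes the next iterate. The positive constants $c,C$ may change between lines. A quantity is *negligible* if it is $O(d^{-c})$ for some $c>0$. All estimates are uniform over the stated time intervals.

Replacing $X_0$ by $X_0O$ with $O$ orthogonal replaces every $X_t$ by $X_tO$. This does not affect (L1)–(L3).

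Let $\Gamma/\sqrt d$ be the first $r$ rows of $N_0$, and let $I+Z_d/\sqrt d$ be the Gram matrix of the remaining block. Under (2),

$$U_0=\sqrt{\theta/d}\;\Gamma,\qquad H_0=\theta(I+Z_d/\sqrt d).$$

The matrix $\Gamma$ has independent standard normal entries and is independent of $Z_d$. By the central limit theorem, $Z_d$ converges in law to a matrix $Z$ that has a density on the symmetric matrices.

The quantities in (L1)–(L3) are functions of $(U_t,H_t)$. All our events therefore depend only on $(\Gamma,Z_d)$. By Skorokhod's representation theorem, we may assume that $Z_d\to Z$ almost surely, with the whole sequence independent of $\Gamma$. It then suffices to prove each claim for almost every realization and all large $d$. Implied constants may depend on the realization.

### A.2 Two technical lemmas

**Lemma 11.** *Let $\alpha\in(0,1)$ and $\delta,\varepsilon>0$. There are $\bar e>0$ and $K$ with the following property. Suppose*

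$$x_{t+1}=x_t(1+\alpha-x_t^2+e_t),\qquad |e_t|\le \bar e,\qquad x_0^2\le0.6(1+\alpha).$$

*Then $x_t^2\le0.6(1+\alpha)$ for all $t$. If $|x_t|\ge\delta$, then $|x_{t'}^2-\alpha|\le\varepsilon$ for all $t'\ge t+K$.*

*Proof.* By symmetry take $x_0\ge0$. Let $\phi(x)=x(1+\alpha-x^2)$ on $\mathcal I=[0,\sqrt{0.6(1+\alpha)}]$. On this interval $1+\alpha-x^2\ge0.4$, and

$$\phi(x)^2\le\tfrac4{27}(1+\alpha)^3\le\tfrac{16}{27}(1+\alpha)<0.6(1+\alpha).$$

So $\mathcal I$ is invariant when $\bar e$ is small.

Coppel (1955) proved that if a continuous self-map of a compact interval has no orbit of least period two, then every orbit converges to a fixed point. A two-cycle $\{x,z\}$ of $\phi$ in $\mathcal I$ would satisfy

$$x^2+xz+z^2=2+\alpha,\qquad x^2-xz+z^2=\alpha.$$

This gives $xz=1$ and $(x-z)^2=\alpha-1<0$, which is impossible.

The fixed point $0$ is repelling and has no other preimage in $\mathcal I$. Hence every positive orbit converges to $\sqrt\alpha$, where $|\phi'|=|1-2\alpha|<1$. Take a small neighborhood of $\sqrt\alpha$ on which $\phi$ contracts. By compactness, some iterate $\phi^K$ maps $\mathcal I\cap[\delta,\infty)$ into its interior. For small $\bar e$, perturbed orbits also reach this neighborhood in $K$ steps and stay there. ∎

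**Lemma 12.** *Under Assumption 3, suppose $\|U_TU_T^\top-A\|+\|H_T\|=o(1)$. Then $\|X_tX_t^\top-\Sigma\|_{\rm F}\le o(1)\,q^{t-T}$ for all $t\ge T$, where $q<1$ depends only on the $\alpha_i$.*

*Proof.* Let $E=UU^\top-A$. Then $U^+=(I-E)U-UH$, so

$$E^+=E-AE-EA+O(\|E\|^2+\|H\|).$$

The linear part multiplies $E_{ij}$ by $1-a_i-a_j$, whose modulus is at most $1-c$. While $E$ and $H$ are small, the eigenvalues of $G$ are close to the $a_i$, so $\|H^+\|\le(1-c)\|H\|$. Thus $\|E\|_{\rm F}+C\|H\|$ contracts by a fixed factor for large enough $C$. Finally, $\|YY^\top-\eta\Sigma\|_{\rm F}\le\|E\|_{\rm F}+O(\|H\|^{1/2})$. ∎

## B Proof of Theorem 2

In this section $d$ is fixed, $s_t=\|y_t\|^2$, and limits refer to an integer $n\to\infty$. The update $y_i^+=(1+a_i-s)y_i$ gives three facts:

- If $s\ge2+a_1$, then $s^+\ge s$.
- If $1/2<s<2+a_d$, then $s^+<s$.
- If $s\le1/2$, then $\min\{s,a_d/4\}\le s^+\le\frac4{27}(1+a_1)^3\le1/2$.

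**Choice of scale.** Choose $\varsigma\in(2,2+a_d)$ whose orbit under $s\mapsto s(1+a_d-s)^2$ avoids every $1+a_i$. Only countably many values are excluded. Since $a_d<1/2$, this orbit enters $(0,1/2)$ after some number $K$ of steps.

If $s_0=2$ then $s_n\le2$, and if $s_0=2+a_1$ then $s_n\ge2+a_1$. By continuity, some intermediate scale gives $s_n=\varsigma$. The three facts force $\varsigma\le s_t<2+a_1$ for all $t\le n$.

**The ratios.** For $i<d$, define

$$D_i(t)=\frac{\log|y_{i,t}/y_{i+1,t}|}{a_i-a_{i+1}}.$$

Step $t$ adds to $D_i$ the slope of the chord of $a\mapsto\log|1+a-s_t|$ over $[a_{i+1},a_i]$.

For $t<n$ these slopes are at most $-c$. Hence $y_ny_n^\top\to\varsigma v_dv_d^\top$, and the next $K$ values of $s_t$ converge to the orbit chosen above. Those $K$ steps change each $D_i$ by $O(1)$. Consequently $D_i(n+K)\le-cn$ for large $n$. From then on, $s_t\in[c,1/2]$, and each $D_i$ increases at every step by an amount between two positive constants.

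Outside those $K$ steps, the function $a\mapsto\log|1+a-s_t|$ is smooth on $[a_d,a_1]$, with second derivative at most $-4/9$. Its chord slopes therefore decrease from left to right by at least a constant. This gives

$$D_i(t)-D_{i-1}(t)\ge cn\qquad(t\ge n+K,\ 2\le i<d).$$

**The visits.** Put $T_d=n+K$. For $i<d$, let $T_i$ be the first later time at which $D_i\ge0$. The preceding bounds give $D_{i-1}(T_i)\le-cn$, and so $T_{i-1}-T_i\ge cn$ for $2\le i\le d$.

On the middle third of $[T_i,T_{i-1}]$, we have $D_j\ge cn$ for $j\ge i$ and $D_j\le-cn$ for $j<i$. All coordinates other than $y_i$ are then exponentially small in $n$, and $y_i^2$ is bounded below. By Lemma 11, $y_i^2=a_i+o(1)$ at the end of this middle third.

Fix $n$ large enough for these errors to meet the tolerance $\varepsilon$. As $t\to\infty$, every $D_j$ tends to infinity. Lemma 11 then gives $y_ty_t^\top\to a_1v_1v_1^\top$, which supplies $t_1$ and proves convergence. ∎

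## C Proof of Proposition 5

Write $x_i=U_{ii}$, $g_i=G_{ii}$, and $w_{ij}=U_{ij}/x_i$ for $j\ne i$. Let $\rho_i(t)=(1+a_i)^{t-\tau_i\ell}$.

As long as $G\preceq2I$, we have $\|I-G\|\le1$ and $\|(1+a_i)I-G\|\le1+a_i$. Hence

$$\|H_t\|=o(1),\qquad\|u_{i,t}\|\le\rho_i(t)\,d^{o(1)}. \tag{7}$$

Set $m_0=0$, $m_k=\lfloor(\tau_k+\tau_{k+1})\ell/2\rfloor$ for $0<k<r$, and $m_r=\lceil(\tau_r+1)\ell\rceil$. By (7), row $i$ is negligible until time $m_{i-1}$. We prove by induction on $k$ that the following hold up to time $m_k$:

- **(I1)** $G\preceq2I$, and the off-diagonal entries of $G$ and $H$ are negligible.
- **(I2)** For $i\le k$ and $t\ge m_{i-1}$, all $w_{ij}$ are negligible and $x_i^+=x_i(1+\alpha_i-x_i^2+o(1))$.
- **(I3)** For $i\le k$ and each fixed $\varepsilon>0$, we have $x_i^2=\alpha_i+o(1)$ when $t\ge(\tau_i+\varepsilon)\ell$.

The case $k=0$ follows from the hypotheses. Assume the claims for $k-1$.

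### C.1 The next row is aligned with its column

We first show that, at time $m_{k-1}$,

$$|x_k|=\rho_k\,d^{o(1)},\qquad w_{kj}\text{ is negligible for all }j\ne k. \tag{8}$$

For $k=1$ this is assumed. For $k>1$, replace $G$ by its diagonal in the recursion $u_k^+=u_k((1+a_k)I-G)$. Both versions of each factor have norm at most $1+a_k$. Telescoping over $O(\ell)$ steps and using (I1) gives

$$(U_t)_{kj}=(U_0)_{kj}\prod_{t'<t}(1+a_k-g_{j,t'})+O(d^{-c}\rho_k(t)),\qquad t\le m_{k-1}.$$

For $j\ge k$, (7) and (I2) give $g_j=o(1)$ throughout. This proves the estimate for $x_k$, and hypothesis 2 handles $j>k$.

For $j<k$, (I3) gives $g_j=\alpha_j+o(1)$ during at least $c\ell$ steps. Each of these factors is at most $(1-c)(1+a_k)$ in modulus. So $U_{kj}/\rho_k$ is negligible at time $m_{k-1}$, proving (8).

### C.2 Alignment persists through the next transition

Let $z$ collect the variables $w_{ij}$ with $i\le k$, $j\ne i$, and the entries $H_{ij}$ with $i<j$. Fix $\kappa>0$ such that $\|z\|\le d^{-\kappa}$ at time $m_{k-1}$, and such that (7) bounds $\sum_{i>k}\|u_i\|^2$ by $d^{-\kappa}$ until time $m_k$.

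We argue by induction over $t\in[m_{k-1},m_k]$, assuming that so far

$$G\preceq2I,\qquad\|z\|\le d^{-\kappa/2}. \tag{9}$$

**Diagonal entries.** For $j>k$ we have $g_j=o(1)$. For $i\le k$ we have $g_i=x_i^2+o(1)$, and

$$x_i^+=x_i\Big(1+a_i-g_i-\sum_{j\ne i}w_{ij}G_{ji}\Big)=x_i\big(1+\alpha_i-x_i^2+o(1)\big).$$

Lemma 11 gives $x_i^2\le0.6(1+\alpha_i)$, so $1+a_i-g_i\ge0.3$. It also keeps $x_i^2=\alpha_i+o(1)$ for $i<k$.

By (7), $x_k=o(1)$ before time $(\tau_k-\varepsilon)\ell$. While $|x_k|\le\delta$, it grows by a factor of at least $1+\alpha_k-2\delta^2$ per step. For small fixed $\delta$, (8) shows that it reaches $\delta$ before time $(\tau_k+\varepsilon/2)\ell$. Lemma 11 now gives $x_k^2=\alpha_k+o(1)$ from time $(\tau_k+\varepsilon)\ell$ on.

**Off-diagonal entries.** For $i\ne j$, expansion of (5) gives

$$
\begin{aligned}
G_{ij}&=H_{ij}+\mathbf 1_{i\le k}\,x_i^2w_{ij}+\mathbf 1_{j\le k}\,x_j^2w_{ji}+O(d^{-\kappa}),\\
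w_{ij}^+&=\frac{(1+a_i-g_j)w_{ij}-G_{ij}}{1+a_i-g_i}+O(d^{-\kappa})\qquad(i\le k),\\
H_{ij}^+&=(1-g_i)(1-g_j)H_{ij}+o(\|z\|)+O(d^{-\kappa}).
\end{aligned}
$$

The terms quadratic in $z$ are $O(d^{-\kappa})$ by (9), and the last line uses $\|H\|=o(1)$. In particular, $\|z^+\|\le C(\|z\|+d^{-\kappa})$ at every step.

On either side of the window $|t-\tau_k\ell|\le\varepsilon\ell$, each $g_i$ has a limit $b_i\in\{0,\alpha_i\}$. There,

$$z^+=Lz+o(\|z\|)+O(d^{-\kappa}),$$

where $L$ is one of two constant matrices.

Each $L$ splits into blocks indexed by pairs $\{i,j\}$. It multiplies $H_{ij}$ by $(1-b_i)(1-b_j)\in(0,1]$. For $i,j\le k$, apart from terms in $H_{ij}$, it acts on $(w_{ij},w_{ji})$ by

$$
\begin{pmatrix}1-p&-p\\-p'&1-p'\end{pmatrix},\qquad
p=\frac{b_j}{1+\alpha_i-b_i},\quad p'=\frac{b_i}{1+\alpha_j-b_j}.
$$

Since $p,p'\in[0,1)$, the eigenvalues $1$ and $1-p-p'$ have modulus at most one. For $i\le k<j$, only $w_{ij}$ is present, with multiplier $1$. Thus $L$ has spectral radius at most one, regardless of how the $\alpha_i$ are ordered.

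For each of the two matrices, choose a norm in which its operator norm is at most $1+\varepsilon$. Use these norms outside the window and the crude bound inside it. This gives

$$\|z_{t+1}\|\le C_\varepsilon\,\ell\,(1+2\varepsilon)^{m_k}\,C^{2\varepsilon\ell}\,d^{-\kappa}.$$

The constant $C$ does not depend on $\varepsilon$. For small fixed $\varepsilon$, the right side is therefore below $d^{-\kappa/2}$. Moreover, $G_{t+1}$ has negligible off-diagonal entries and diagonal entries at most $1.2+o(1)$. This proves (9) at time $t+1$, and completes (I1)–(I3) for $k$.

### C.3 Final convergence

Property (L1) follows from (7). For $(\tau_i+\varepsilon)\ell\le t\le m_r$, (I1)–(I3) give

$$\|YY^\top v_i-a_iv_i\|^2=u_iGu_i^\top-2a_i\|u_i\|^2+a_i^2=o(1).$$

We may take $\varepsilon\le1$. At time $\lceil(\tau_r+\varepsilon)\ell\rceil$, both $UU^\top-A$ and $H$ are $o(1)$. Lemma 12 proves (L3) and extends (L2) to all later times. ∎

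## D Analysis of large initialization

### D.1 Proof of Theorem 7

**The scalar orbit.** We use the identities

$$s-f(s)=s^2(2-s),\qquad 2-f(s)=(2-s)(1+s^2),\qquad f'(s)=(s-1)(3s-1).$$

Let $n$ be the first time at which $s_n<1+\alpha_r/2$. Before then, $2-s_t$ at least doubles at every step, so $\sum_{t<n}(2-s_t)=O(1)$. In the same range, both $1+s_t^2$ and $f'(s_t)$ equal $5\exp(O(2-s_t))$. Therefore, for $t\le n$,

$$2-s_t\asymp5^t(2-\theta),\qquad K_t:=\prod_{t'<t}f'(s_{t'})\asymp5^t.$$

In particular, $5^n\asymp1/(2-\theta)=d^{\beta+o(1)}$.

Put $t_0=n+\lceil\log\ell\rceil$. The iterates of $f$ decrease to zero on $[0,3/2]$, uniformly by Dini's theorem. Hence $s_{t_0}=o(1)$.

**The Gram matrix.** Let $E_t=H_t-s_tI$. While $E_t$ and $U_t$ are bounded, (5) gives

$$E_{t+1}=f'(s_t)E_t+O(\|E_t\|^2+\|U_t\|^2). \tag{10}$$

We claim that, for $t\le n$,

$$\|U_t\|=O(d^{-1/2}),\qquad E_t/K_t=E_0+O(5^t/d).$$

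Suppose that so far $\|U\|_{\rm F}\le\|U_0\|_{\rm F}$ and $\|E_t\|\le K_t(\|E_0\|+d^{-1/2})$. Then $G_t=s_tI+o(1)$. For $t<n$ we have $|1+a_i-s_t|\le\max\{a_i,1-a_i\}\le1-c$, so no row of $U$ grows. Dividing (10) by $K_{t+1}$ and summing gives the second estimate at time $t+1$. Since $5^n/d=o(d^{-1/2})$, the induction closes. Thus

$$G_t=s_tI+\theta K_td^{-1/2}(Z+o(1)),\qquad t\le n. \tag{11}$$

The next $\lceil\log\ell\rceil$ steps multiply $\|U_t\|$ and $\|E_t\|+\|U_t\|^2$ by at most $C^{\log\ell}=d^{o(1)}$. So $U_t$, $E_t$ and $G_t-s_tI$ are negligible up to time $t_0$.

**The signal rows.** By (4), with factors in time order,

$$u_{i,t_0}=u_{i,0}\prod_{t<t_0}\big((1+a_i)I-G_t\big).$$

Near $1+a_i$, the decrement $s-f(s)$ is bounded below. So for a small constant $c$, at most one time satisfies $|1+a_i-s_t|<c$. Call it *exceptional*. At that time $t<n$ and $2-s_t\asymp1$, so $K_t\asymp5^n$.

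Every other factor equals $(1+a_i-s_t)(I+O(d^{-c}))$. For $t<n$, its scalar has modulus $(1-a_i)\exp(O(2-s_t))$. The product of all these scalars therefore has modulus $(1-a_i)^nd^{o(1)}$.

By (11), the exceptional factor is

$$\pm\delta_iI-\theta K_td^{-1/2}(Z+o(1)).$$

Divide it by $\delta_i+\theta K_td^{-1/2}=d^{-\gamma_i+o(1)}$. It suffices to prove the theorem along a further subsequence of every subsequence. We may thus assume that the quotient converges to $\zeta_iI-\zeta_i'Z$, for deterministic numbers with $|\zeta_i|+|\zeta_i'|=1$. If there is no exceptional time, then $\gamma_i=0$, and we set $(\zeta_i,\zeta_i')=(1,0)$.

Writing $\Gamma_i$ for the $i$-th row of $\Gamma$, we obtain scalars $R_i$ with

$$u_{i,t_0}=R_i\big(\Gamma_i(\zeta_iI-\zeta_i'Z)+o(1)\big),\qquad |R_i|=d^{-1/2-\gamma_i+o(1)}(1-a_i)^n. \tag{12}$$

Since $Z$ has a density, each $\zeta_iI-\zeta_i'Z$ is almost surely invertible. Conditionally on $Z$, the vectors $\Gamma_i(\zeta_iI-\zeta_i'Z)$ are independent nondegenerate Gaussians. They are therefore almost surely linearly independent.

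**Conclusion.** Equations (6) and (12) give $|R_i|=(1+a_i)^{t_0-\tau_i\ell}d^{o(1)}$. Sort the rows by $\tau_i$, and rotate the columns to make $U_{t_0}$ lower triangular. By linear independence of the limiting rows, its $i$-th diagonal entry has order $|R_i|$. The rotation leaves $H_{t_0}$ equal to $s_{t_0}I$ plus a negligible matrix.

Proposition 5 now applies from time $t_0$, with schedule $\tau_i-\beta/\log5>0$. Before $t_0$, property (L1) holds because $U_t$ is negligible. ∎

### D.2 Proof of Theorem 8

For fixed $\theta<2$ we have $\beta=0$. Also, $\gamma_i=1/2$ if the orbit contains $1+a_i$, and $\gamma_i=0$ otherwise. Theorem 7 gives part 1 for $B=I$.

Now take any sequence of admissible matrices $B$. Then $E_0$ is negligible and $\sqrt d\,U_0\to\sqrt\theta\,\Gamma$. Since $t_0=O(\log\ell)$, equation (10) keeps $G_t-s_tI$ negligible up to $t_0$. Every factor $|1+a_i-s_t|$ is bounded below, so (12) holds with $(\zeta_i,\zeta_i')=(1,0)$. The rest of the proof is unchanged. As the sequence was arbitrary, the conclusion is uniform in $B$.

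In part 2, $s_1=(1+a_1)a_1^2<1$. Thus only the first row is resonant, and $\tau_1=1/\log(1+a_1)$. The inequality $1+a_1\le1+2a_r<(1+a_r)^2$ gives $\tau_1>\tau_r$.

In part 3, $s_t\to\infty$, and $G_t\to s_tI$ for each fixed $t$ as $d\to\infty$. So $\sigma_1^2(Y_t)\ge4$ at some fixed time. From then on,

$$\sigma_1(Y^+)\ge\big(\sigma_1^2(Y)-1-a_1\big)\sigma_1(Y)\ge2\sigma_1(Y).\qquad∎$$

### D.3 Proof of Theorem 9

Let $F_\beta(a)=\big(\frac12+\beta\log_5\frac1{1-a}\big)/\log(1+a)$. Differentiation gives

$$\psi'(a)=\frac{2\log(1+a)}{(1-a)^2},\qquad F_\beta'(a)=\frac{\beta\psi(a)/\log5-1/2}{(1+a)\log^2(1+a)}.$$

**Part 1.** For $\beta<1/2$, the function $F_\beta$ is strictly decreasing on $(0,a_*]$. If $s_t=1+a_i+o(1)$, then $s_{t+1}=(1+a_i)a_i^2+o(1)<1$, so no later resonance is possible. Hence at most one $\gamma_i$ is positive. By (6), it can only postpone its own eigenvector.

**Part 2.** The function $F_{1/2}$ is strictly increasing on $(a_*,1)$. Also $0\le\gamma_i\le1/2-\beta$. For $\beta$ close enough to $1/2$, formula (6) therefore gives $\tau_r<\dots<\tau_1$ for all possible values of the $\gamma_i$, with gaps bounded below. The limits $\gamma_i$ may exist only along subsequences, so the schedule may depend on the subsequence. Every subsequence has a further one to which Theorem 7 applies, and the order is the reversed one on all of them.

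**Part 3.** The map $f$ is an increasing bijection from $[1,2]$ to $[0,2]$. Put $\alpha_r=0.8$, and define $\alpha_i\in(\alpha_{i+1},1)$ recursively by

$$f(1+\alpha_i)=1+\alpha_{i+1}.$$

Take $\theta=1+\alpha_1$. Its orbit passes through every $1+\alpha_i$. Given $\tau\in[1,7/5]^r$, set

$$\gamma_i=\tau_i\log(1+\alpha_i)-\tfrac12,\qquad a_i=\alpha_i+d^{-\gamma_i}.$$

Since $\log1.8>1/2$ and $\frac75\log2<1$, each $\gamma_i$ lies in $(0,1/2)$. For large $d$ we have $\delta_i=d^{-\gamma_i}$. Theorem 7 with $\beta=0$ gives the prescribed schedule. ∎

### D.4 Proof of Theorem 10

**A reference trajectory.** Choose a two-sided orbit $(\varsigma_k)_{k\in\mathbb Z}$ of $f$, with $\varsigma_k\in(1.9,2)$ for $k\le0$, that avoids every $1+a_i$. Only countably many values of $\varsigma_0$ are excluded. The orbit tends to $2$ as $k\to-\infty$ and to $0$ as $k\to\infty$. Hence $|1+a_i-\varsigma_k|\ge c$ for all $i,k$.

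Define

$$\chi_i=1+\frac{\log(1/(1-a_i))}{\log(1+a_i)}>2.$$

Choose distinct $\mu_i\in(1,2)$ in the desired learning order, with the ratios $\mu_i/\chi_i$ also distinct. For a constant $\Lambda$, put

$$\nu_i=\frac{\Lambda\mu_i}{\chi_i}<\Lambda,\qquad \tau_i=\Lambda\mu_i+\frac1{2\log(1+a_i)}.$$

Take $\Lambda$ so large that all $\nu_i\ge1$ and $\tau$ has the desired order. Relabel the rows so that $\nu_1<\dots<\nu_r$.

Set $n_i=\lfloor\nu_i\ell\rfloor$ and $n=n_r+\lceil\log\ell\rceil$, and define

$$s_{i,t}=\varsigma_{t-n_i},\qquad \hat x_{i,t}=d^{-1/2}\prod_{t'<t}(1+a_i-s_{i,t'}).$$

Apart from $o(\ell)$ steps, $s_{i,t}=2-o(1)$ before $n_i$ and $s_{i,t}=o(1)$ after $n_i$. Therefore, for $t\le n$,

$$|\hat x_{i,t}|=d^{-1/2+o(1)}(1-a_i)^{\min\{t,n_i\}}(1+a_i)^{(t-n_i)_+}.$$

Since $n<\Lambda\ell<\chi_in_i$ for large $d$, this yields

$$|\hat x_{i,t}|\le d^{-1/2+o(1)}\quad(t\le n),\qquad |\hat x_{i,n}|=(1+a_i)^{n-\tau_i\ell}d^{o(1)}. \tag{13}$$

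**Equations for the deviation.** We seek a solution of (5) on $[0,n]$ of the form

$$H_t=\operatorname{diag}(s_{1,t},\dots,s_{r,t})+E_t,\qquad u_{i,t}=\hat x_{i,t}\,e^{\xi_{i,t}}(\mathbf e_i+w_{i,t}).$$

Here $E_t$ is symmetric, $\mathbf e_i$ is the $i$-th coordinate row, and $w_{ii,t}=0$. Let $\mathcal K$ be the compact convex set of sequences $(E_t,w_t,\xi_t)_{t\le n}$ with

$$|E_{ij}|\le d^{-0.9},\qquad |\xi_i|\le\log\ell,\qquad |w_{ij}|\le\begin{cases}d^{-0.8},&j<i,\\ d^{0.01},&j>i.\end{cases}$$

On $\mathcal K$, (13) gives $\|U_t\|^2\le d^{-0.98+o(1)}$.

Write $f[s,s']$ for the divided difference of $f$, with $f[s,s]=f'(s)$. Since $H^+=f(H)+O(\|U\|^2)$, system (5) is equivalent on $\mathcal K$ to

$$
\begin{aligned}
E_{ij}^+&=f[s_i,s_j]\,E_{ij}+O(\|E\|^2+\|U\|^2),\\
w_{ij}^+&=\frac{1+a_i-s_j}{1+a_i-s_i}\,w_{ij}+O\big((1+\|w\|)^2(\|E\|+\|U\|^2)\big),\\
\xi_i^+&=\xi_i+O\big((1+\|w\|)(\|E\|+\|U\|^2)\big).
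\end{aligned}\tag{14}
$$

The remainders denote the exact differences and are continuous on $\mathcal K$. The first is at most $d^{-0.98+o(1)}$, and the other two are $O(d^{-0.88})$.

**Boundary conditions.** We impose

$$E_{ij}=0\ \text{ at time }\min\{n_i,n_j\},\qquad w_{ij}=0\ \text{ at time }n\quad(j<i). \tag{15}$$

At time zero, with $V=\sqrt d\,U_0$, we require

$$VH_0^{-1}V^\top=\Gamma(I+Z_d/\sqrt d)^{-1}\Gamma^\top. \tag{16}$$

In the limit $d\to\infty$, the entries of $V$ below the diagonal vanish and (16) reads $VV^\top=2\Gamma\Gamma^\top$. The map $V\mapsto VV^\top$ is a diffeomorphism from upper triangular matrices with positive diagonal to positive definite matrices, and $\Gamma$ is almost surely invertible. So for large $d$, the implicit function theorem solves (16) for $\xi_{i,0}$ and $(w_{ij,0})_{j>i}$. They are bounded continuous functions of $E_0$ and $(w_{ij,0})_{j<i}$.

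**A fixed point.** Given an element of $\mathcal K$, evaluate on it the remainders in (14) and the initial values just described. Then solve the resulting scalar linear recursions from these initial values and from (15). This defines a continuous map on $\mathcal K$.

In the direction of solution, every product of consecutive multipliers is at most $d^{o(1)}$ in modulus. Indeed, all multipliers used are bounded, and the following hold apart from $o(\ell)$ steps:

- $E_{ij}$ is solved backward before $\min\{n_i,n_j\}$, where $f[s_i,s_j]\ge f'(1.9)>1$. It is solved forward afterwards, where the multiplier is $1+o(1)$ because $f[0,0]=f[0,2]=1$.
- For $j<i$, $w_{ij}$ is solved backward. Its forward multiplier has modulus $\frac{1+a_i}{1-a_i}+o(1)$ between $n_j$ and $n_i$, and $1+o(1)$ elsewhere.
- For $j>i$, $w_{ij}$ is solved forward. Its multiplier has modulus $\frac{1-a_i}{1+a_i}+o(1)$ between $n_i$ and $n_j$, and $1+o(1)$ elsewhere.
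- $\xi_i$ is solved forward with multiplier $1$.

Summing $O(\ell)$ remainders, the image satisfies

$$|E_{ij}|\le d^{-0.98+o(1)},\qquad|\xi_i|=O(1),\qquad |w_{ij}|\le\begin{cases}d^{-0.88+o(1)},&j<i,\\ d^{o(1)},&j>i.\end{cases}$$

The map thus sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point, which is an exact solution of (5) satisfying (15) and (16).

**Its schedule.** At time $n$, $w_{ij}=0$ for $j<i$. For $j>i$, the initial value of $w_{ij}$ has contracted during $n_j-n_i\ge c\ell$ steps, and the remainders contribute a negligible amount. So all $w_{ij,n}$ are negligible. Also $\|H_n\|=o(1)$, and $H_n$ has negligible off-diagonal entries.

Permute rows and columns together to sort the $\tau_i$. By (13), Proposition 5 applies from time $n$, with schedule $\tau_i-\nu_r>0$. Since $U_t$ is negligible up to time $n$, the whole trajectory has schedule $\tau$.

**Its initial point.** Let $B'=\Gamma^{-1}V/\sqrt2$. The first $r$ rows of $\sqrt2N_0B'$ form $U_0$. By (16), its remaining block has Gram matrix

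$$2B'^\top(I+Z_d/\sqrt d)B'=H_0.$$

So our solution is the GD trajectory from $Y_0=\sqrt2N_0B'$.

Since $\nu_i\ge1$, we have $2-s_{i,0}=O(5^{-n_i})=O(1/d)$, and hence $H_0=2I+O(d^{-0.9})$. The singular values of $B'$ are therefore $1+O(d^{-1/2})$. Write $B'=BO$ with $B$ symmetric positive definite and $O$ orthogonal. Then $\|B-I\|\le d^{-1/2}\log d$ for large $d$, and removing $O$ does not affect (L1)–(L3). ∎
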